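# A SUPERLINEARLY CONVERGENT SECANT METHOD FOR SUBANALYTIC OPTIMIZATION PROBLEMS WITH DISTRIBUTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider feasible minimization problems on a box, with finitely many or a continuum of inequality constraints, whose data are continuous and subanalytic. A deterministic secant method, which uses only pointwise function values, is shown to converge to a global solution with R-order greater than one per evaluation. No differentiability, constraint qualification, second order condition or isolatedness of solutions is assumed. The order depends on the problem, and the stabilization uses an exhaustive search whose duration we do not bound. A variant with gradients also retains the root rate of Polak and Mayne on smooth nondegenerate problems.

**Key Words:** Semi-infinite programming, nonsmooth optimization, secant methods, degeneracy, subanalytic functions

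## 1. Introduction

A design specification often has to hold over a whole range of frequencies or times, and checking it at a single point can be expensive. The natural measure of work is then the number of function evaluations. For the finitely constrained subproblems of such designs, Polak and Mayne [1] combined a secant form of Wilson's method with a method of feasible directions. Their main theorem gives convergence of bounded sequences to a Kuhn-Tucker pair with root rate $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$. It requires three continuous derivatives, together with independent active gradients, strict complementarity and second order sufficiency at every Kuhn-Tucker point.

These hypotheses have since been weakened in several ways. Stabilized sequential quadratic programming needs only second order sufficiency [3,4,5]. Degenerate solutions have been treated by Newton-like methods under Hölderian error bounds [6], by tensor methods under local uniform convexity [7], and by deflation at isolated zeros [8]. These methods rely on derivatives and on an explicit description of any nonsmooth part of the problem.

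For a continuum of constraints, fast methods generally assume a local reduction to finitely many smooth constraints [9], or assume strong convexity and use the whole continuum in each subproblem [10]. For nonsmooth functions given by an oracle, superlinear rates are known for the serious steps of a method for suitably structured convex functions [11], and at sharp minima of known value [12]. The closest result we know is that of Gebken and Ulbrich [13]. It uses higher derivatives of the smooth pieces of a maximum and a bound on the order of growth, and it gives a superlinear rate in oracle calls for certain finite maxima.

We show that an order greater than one can be had without any of this structure. If the problem is feasible, posed on a box, and has continuous subanalytic data, our algorithm comes within $\epsilon$ of a global solution after $O(\log\log(1/\epsilon))$ evaluations, with a constant depending on the problem. The count includes all the work of maximizing over the distributed parameter. The main device is a nested secant iteration whose sample points stay at controlled distances from the singularities. For one extra evaluation per iteration, a variant keeps the rate $\tau_n$ when the problem is smooth and its solutions are nondegenerate.

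Several ingredients are borrowed. The use of a rate test to control a local method comes from [1], the fractional power penalty from [14], extrapolation along a Puiseux arc from the power series endgame [15], and identification by enumeration from [16]. Lemma 2.2 is an elementary form of the known monomialization of subanalytic functions (cf. [17]).

## 2. Building Blocks for the Method

Let $X=[0,1]^n$, $\Omega=[0,1]^\ell$ with $\ell\ge0$, and $s=n+\ell$. The problem is

$$f^*=\min\{f(x)\mid x\in X,\ g^j(x,\omega)\le0\ \ \forall\omega\in\Omega,\ j=1,\dots,m\}.\tag{2.1}$$

Ordinary constraints correspond to $\ell=0$. An *evaluation* returns the values of $f,g^1,\dots,g^m$ at one point $(x,\omega)$. Arithmetic is exact and is not counted. We write $\|\cdot\|$ for the maximum norm and $\pi$ for coordinatewise projection onto a unit cube, and we set

$$g\triangleq\max\{0,g^1,\dots,g^m\},\qquad \psi(x)\triangleq\max_{\omega\in\Omega}g(x,\omega).$$

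A *solution* always means a global one. We shall need only one of the following two hypotheses.

**Assumption 1:** Problem (2.1) is feasible, and $f$ and the $g^j$ are continuous and have subanalytic graphs. □

This admits functions analytic near the box and is preserved by maxima, minima, and roots of nonnegative functions. It also admits eigenvalues of analytic symmetric matrices. An equality may be written as two inequalities. The alternative hypothesis is the nondegeneracy condition of [1], imposed at solutions only.

**Assumption 2:** Problem (2.1) is feasible, $\ell=0$, the data are $C^3$ on $\mathbb R^n$, and an evaluation also returns their gradients. At every solution, with the bounds of $X$ counted as constraints, the active gradients are linearly independent, and strict complementarity and second order sufficiency hold. □

We call a function *definable* if it is definable in the structure $\mathbb R_{\rm an}$. Functions with compact subanalytic graphs are definable. Three standard facts will be used.

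**(S1)** Definability is preserved by first order definitions, in particular by composition, by partial minimization and by selection of the smallest minimizer.

**(S2)** ([18]; [19, Corollary 2.15].) A definable function is given by terms on finitely many pieces, each described by finitely many sign conditions on terms. A *term* is built from variables and real constants by addition, multiplication, reciprocals, roots and restricted analytic functions. A restricted analytic function equals, on $[-1,1]^N$, a function analytic near that cube, and is zero elsewhere. The reciprocal of zero and roots of negative numbers are taken to be zero.

**(S3)** (Łojasiewicz's inequality [20, Theorem 6.4].) If $\phi_1,\phi_2$ are continuous and definable on a compact set, and $\phi_2=0$ implies $\phi_1=0$, then $|\phi_1|\le C|\phi_2|^\theta$ for some $C,\theta>0$.

**Lemma 2.1:** Under either assumption, $f$ and $g$ are Hölder continuous on $X$ and $X\times\Omega$, respectively. For all large integers $c$, the minimizers of $f+c\psi^{1/c}$ on $X$ are exactly the solutions of (2.1).

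*Proof:* Under Assumption 1, (S3) applied to $|f(x)-f(x')|$ and $\|x-x'\|$ gives Hölder continuity, and likewise for $g$. It also gives $\max\{0,f^*-f\}\le C\psi^\theta$ on $X$.

Under Assumption 2 the data are Lipschitz on $X$, and the same inequality holds with $\theta=1$. Indeed, near a solution, linear independence implies that the distance to the feasible set is $O(\psi)$. Near any other point, either $f>f^*$ or $\psi$ is bounded away from zero. Compactness gives a uniform constant.

Since $\psi$ is bounded, in both cases $f+c\psi^{1/c}\ge f^*+\frac c2\psi^{1/c}$ for large $c$, and the claim follows. □

From here through Theorem 2.1, Assumption 1 is in force and $c$ is as in Lemma 2.1. For $z=(x,\omega)\in[0,1]^s$ let

$$H(z)\triangleq f(x)+c\,g(x,\omega)^{1/c}.\tag{2.2}$$

Put $\varepsilon_j=1$ for $j\le n$ and $\varepsilon_j=-1$ for $j>n$. Extend $H$ to $\mathbb R^s$ by $H(z)=H(\pi z)+\sum_j\varepsilon_j|z_j-\pi z_j|$. One value of $H$ costs one evaluation. Let $H_s=H$ and, for $z\in\mathbb R^{j-1}$, let

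$$H_{j-1}(z)\triangleq\varepsilon_j\min_{p\in\mathbb R}\varepsilon_jH_j(z,p).\tag{2.3}$$

The $H_j$ are continuous, and $H_n=f+c\psi^{1/c}$ on $X$. All minimizers in (2.3) lie in $[0,1]$. We denote the smallest by $\xi_j(z)$; it may be discontinuous in $z$.

We now measure each coordinate from its optimal position. For $a\in\mathbb R^j$, with $a_{<i}=(a_1,\dots,a_{i-1})$, define $Z(a)\in\mathbb R^j$ recursively by

$$Z_i(a)=A_i(a_{<i})+a_i,\qquad A_i(a_{<i})\triangleq\xi_i(Z(a_{<i})).$$

The map $Z$ is a bijection of $\mathbb R^j$. Let

$$V_j(a)\triangleq H_j(Z(a)),\qquad G_j(a)\triangleq\varepsilon_j[V_j(a)-V_{j-1}(a_{<j})].\tag{2.4}$$

These functions are definable. As a function of $a_j$, $G_j$ is continuous and nonnegative, vanishes at $0$, and is positive for $a_j<0$.

To describe them we need some terminology. Let $u\in(0,\infty)^j$.

- A monomial $u^\lambda$, $\lambda\in\mathbb Q^j$, is *small* if $\lambda\ne0$ and the last nonzero component of $\lambda$ is positive. For $\lambda\neq0$, exactly one of $u^\lambda,u^{-\lambda}$ is small.
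- A *horn* is a set $\{u\mid w_1(u)<\eta,\dots,w_N(u)<\eta\}$, with $\eta>0$ and small monomials $w_i$.
- A *series* is a function $U(w_1(u),\dots,w_N(u))$, with $U$ analytic at the origin and small monomials $w_i$.
- A function is *normal* if, on some horn, it is identically zero or is a monomial times a series with $U(0)\ne0$.

Given finitely many small monomials, we can choose positive integers $\kappa_1,\kappa_2,\dots$ successively so that $\langle\lambda,\kappa\rangle>0$ for each of their exponents. They then all tend to zero along the curve $u_i=\rho^{\kappa_i}$, $\rho\searrow0$. Hence horns are nonempty, and the reciprocal of a small monomial is unbounded on every horn. It follows that a bounded normal function is a series on some horn. Note also that a finite intersection of horns contains a horn.

**Lemma 2.2:** Every definable function on $(0,\infty)^j$ is normal.

*Proof:* We first claim that any finitely many small monomials are products of nonnegative integer powers of $j$ small monomials $v_1,\dots,v_j$ with linearly independent exponents. Let $M$ be a common denominator of the given exponents. For $j=1$ take $v_1=u_1^{1/M}$. For $j>1$ take $v_j=u_j^{1/M}u_{j-1}^{-B}$. If $B$ is large, each given monomial involving $u_j$ is a positive integer power of $v_j$ times a small monomial in $u_1,\dots,u_{j-1}$. The claim follows by induction, applied to these factors and to the given monomials not involving $u_j$.

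Next, every series is normal. By the claim, it is a convergent power series $W(v)$. Suppose $W\ne0$. By Dickson's lemma its support has finitely many componentwise minimal elements $\nu$. Grouping terms gives $W=\sum_\nu v^\nu W_\nu(v)$, with each $W_\nu$ convergent and $W_\nu(0)\neq0$. The $v^\nu$ are distinct monomials in $u$, so there is a $\nu_0$ such that $v^{\nu-\nu_0}$ is small for every other $\nu$. Factoring out $v^{\nu_0}$ shows that $W$ is normal.

A normal function has constant sign on some horn. Products, reciprocals and roots of normal functions are therefore normal. A sum $u^\lambda U+u^{\lambda'}U'$ can be ordered so that $u^{\lambda'-\lambda}$ is small or equal to $1$. It is then $u^\lambda$ times a series, and so is normal.

Consider a restricted analytic function of normal arguments $\phi_i$. The functions $\phi_i\pm1$ have constant signs on a horn, so there the argument vector stays outside the cube or stays inside it. In the first case the composition is zero. In the second, each $\phi_i$ is a series with constant term in $[-1,1]$, and the composition is a series.

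Thus all terms are normal. The sign conditions in (S2) are consequently constant on some horn, and there the given function equals a single term. □

We write $\rho^\kappa t=(\rho^{\kappa_1}t_1,\rho^{\kappa_2}t_2,\dots)$. All order symbols below refer to $\rho\searrow0$. It is essential that the exponents in the next lemma do not depend on the set $T$, although the implied constants may.

**Lemma 2.3:** There exist positive integers $M,E,\kappa_1,\dots,\kappa_s$ and, for each $j$ and each sign pattern $\sigma\in\{+,-\}^{j-1}$, numbers $\mu_+,\mu_-\in\{1/M,2/M,\dots\}$, with the following properties. Let $T$ be any finite union of compact intervals not containing $0$. Let $t\in T^{j-1}$ have sign pattern $\sigma$, and let $\rho$ be small.

(a) For fixed $t$, $A_j(\rho^\kappa t)$ extends analytically to $\rho=0$. Its derivatives with respect to $t$ are $O(1)$.

(b) For $r\in T$ of sign $\pm$,

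$$G_j(\rho^\kappa(t,r))=b_\pm|r|^{\mu_\pm}W_\pm(\rho|r|^{1/M}).\tag{2.5}$$

Here $b_\pm$ and $W_\pm$ depend on $(\rho,t)$ but not on $r$. The $W_\pm$ are holomorphic and uniformly bounded on a fixed disc about $0$, and $W_\pm(0)=1$.

(c) We have $0\le b_\pm=O(1)$ and $1/b_-=O(\rho^{-E})$. Depending only on $(j,\sigma)$, either $1/b_+=O(\rho^{-E})$, or else $b_+=0$ and $\mu_+=1$.

All bounds are uniform in $t$.

*Proof:* Apply Lemma 2.2 to each $A_j$ and $G_j$ on each open orthant, with $u_i=|a_i|$. Since $A_j$ is bounded, we may write it as a series. Only finitely many monomials occur in the resulting expressions and horns. Let $M$ be a common denominator of their exponents. Choose $\kappa$ as above and multiply it by a large multiple of $M$. Then, for every small monomial $u^\lambda$ that occurs, $\langle\lambda,\kappa\rangle$ is an integer and

$$\langle\lambda,\kappa\rangle\ge\max\{1,M\lambda_1,M\lambda_2,\dots\}.\tag{2.6}$$

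At the points in question, each small monomial equals $\rho^{\langle\lambda,\kappa\rangle}$ times a fixed smooth function of $t$ or $(t,r)$. So these points lie in the horns when $\rho$ is small, and (a) follows.

If $G_j$ vanishes on its horn, then $r>0$, and we take $b_+=0$, $\mu_+=1$, $W_+=1$. Otherwise $G_j=u^{\lambda^0}U(w)$ with $U(0)>0$. Decreasing $u_j$ alone keeps $u$ in the horn and sends $G_j$ to zero. Hence $\mu_\pm\triangleq\lambda^0_j$ is positive.

Put $\zeta=\rho|r|^{1/M}$. A monomial $w_i$ not involving $u_j$ is $O(\rho)$. By (2.6), any other $w_i$ is a positive integer power of $\zeta$ times a bounded factor independent of $r$. Thus $U(w)$ is holomorphic and uniformly bounded in $\zeta$ on a fixed disc, and its value at $\zeta=0$ tends to $U(0)$. Dividing by this value gives (2.5), with $b_\pm$ between two positive multiples of $\rho^{\langle\lambda^0,\kappa\rangle}$. This exponent is nonnegative because $G_j$ is bounded on bounded sets. Take $E$ to be a positive integer at least as large as all these exponents. □

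For an integer $D>E$, define the sample set

$$\mathcal R\triangleq\{\pm i^M\mid i=1,\dots,D+2\},$$

and let $T$ be the set of points within $1/2$ of $\mathcal R$. Suppose that the samples are displaced by an unknown amount $d$. The next lemma recovers $d$ as a quotient of two differences, as in the ordinary secant formula.

**Lemma 2.4:** For each $(j,\sigma)$ there are rational weights $\alpha_r,\beta_r,\gamma_r$, $r\in\mathcal R$, with the following property. Let $t\in T^{j-1}$ have sign pattern $\sigma$, let $d=O(\rho)$, and let

$$y_r=V_j(\rho^\kappa(t,r+d))+O(\rho^D),\qquad r\in\mathcal R.$$

Then

$$\frac{\sum\alpha_ry_r}{\sum\beta_ry_r}=d+O(\rho|d|+\rho^D/b),\tag{2.7}$$

$$\sum\gamma_ry_r=V_{j-1}(\rho^\kappa t)+O(b|d|+\rho^D),\tag{2.8}$$

where $b>0$ depends only on $(\rho,t)$, $b=O(1)$ and $1/b=O(\rho^{-E})$.

*Proof:* Both conclusions are unchanged if all values change sign, so assume $\varepsilon_j=1$. Put $V=V_{j-1}(\rho^\kappa t)$. Between $r$ and $r+d$, the derivative of (2.5) is $\pm b_\pm\mu_\pm|r|^{\mu_\pm-1}(1+O(\rho))$. Let $w_{\pm,l}$ be the Taylor coefficients of $W_\pm$, so that $w_{\pm,0}=1$. For $r=\pm i^M$ we obtain

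$$y_r=V+b_\pm\sum_{l=0}^{D-1}w_{\pm,l}\,\rho^l\,i^{M\mu_\pm+l}\pm b_\pm\mu_\pm d\,i^{M(\mu_\pm-1)}+O(b_\pm\rho|d|+\rho^D).\tag{2.9}$$

By Descartes' rule of signs, any $D+2$ or fewer distinct integer powers of $i$ are linearly independent on $\{1,\dots,D+2\}$. Hence rational weights can extract the coefficient of any one of them and annihilate the others.

Suppose first that $\mu\ne1$ on one of the two sides. Use that side only, and let $b$ be its $b_\pm$, which has the stated bounds by Lemma 2.3(c). The exponents $0$, $M(\mu-1)$ and $M\mu+l$, $0\le l<D$, are distinct. Let $\gamma$ extract the coefficient of $i^0$, let $\beta$ extract that of $i^{M\mu}$, and let $\alpha$ extract $\pm1/\mu$ times that of $i^{M(\mu-1)}$.

Suppose next that $\mu_+=\mu_-=1$. On each side let $\gamma^\pm$ and $\beta^\pm$ extract the coefficients of $i^0$ and $i^M$, which are $V\pm b_\pm d$ and $b_\pm$. Put $\alpha=\gamma^+-\gamma^-$, $\beta=\beta^++\beta^-$, $\gamma=\gamma^-$ and $b=b_++b_-$.

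In both cases (2.8) holds, and

$$\sum\alpha_ry_r=bd+O(b\rho|d|+\rho^D),\qquad \sum\beta_ry_r=b+O(b\rho|d|+\rho^D).$$

Since $D>E$, the second sum is $b(1+O(\rho))$. Division gives (2.7). □

We apply this step in every coordinate, recursively. An *array* $C$ has a real entry $C_t$ for each word $t\in\mathcal R^{j-1}$, $j=1,\dots,s$, including the empty word. We wish to follow the array

$$C^*_t(\rho)\triangleq A_j(\rho^\kappa t),$$

which is analytic at $\rho=0$ by Lemma 2.3(a).

**Algorithm 2.1** (Nested Secant Corrector)

*Parameters:* Positive integers $c,M,D,\kappa_1,\dots,\kappa_s$, and rational weights for each $(j,\sigma)$.

*Data:* $\rho>0$ and an array $C$.

Call the procedure $\mathrm{VAL}$ with empty arguments. For $t\in\mathcal R^{j-1}$ and $z\in\mathbb R^{j-1}$, the call $\mathrm{VAL}(t,z)$ uses the weights belonging to the sign pattern of $t$, and runs as follows.

*Step 0:* If $j=s+1$, return $H(z)$. Otherwise set $p=C_t$.

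*Step 1:* Do the following $D$ times. Compute

$$y_r=\mathrm{VAL}\big((t,r),(z,p+\rho^{\kappa_j}r)\big),\qquad r\in\mathcal R,\tag{2.10}$$

and replace $p$ by $p-\rho^{\kappa_j}\sum\alpha_ry_r\big/\sum\beta_ry_r$.

*Step 2:* Compute (2.10) once more. Record $C'_t=p$, overwriting any earlier record, and return $\sum\gamma_ry_r$.

The output of the algorithm is the array $C'$. □

Let $K\triangleq1+\kappa_1+\dots+\kappa_s$. Because $K$ and $E$ do not depend on the sample set, we are free to take $D=E+2K+1$.

**Lemma 2.5:** Let the parameters be those constructed above, with $D=E+2K+1$. If $\rho$ is small and $\|C-C^*(\rho)\|\le\rho^K$, then no denominator vanishes and

$$\|C'-C^*(\rho)\|=O(\rho^{2K+1}).$$

This remains true if each value of $H$ has an error of at most $\rho^D$.

*Proof:* Put $K_j=K-\kappa_1-\dots-\kappa_j\ge1$ and $K_0=K$. In a call $\mathrm{VAL}(t,z)$, write $z=Z(\rho^\kappa(t+d))$ with $d\in\mathbb R^{j-1}$, and put $d_j=(p-\xi_j(z))/\rho^{\kappa_j}$. We prove the following by downward induction on $j$.

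*If $d_i=O(\rho^{K_i})$ for all $i<j$, then the call returns $H_{j-1}(z)+O(\rho^D)$. If also $j\le s$, then $d_j=O(\rho^{2K+1})$ in Step 2.*

The case $j=s+1$ is immediate. Let $j\le s$. By Lemma 2.3(a),

$$\xi_j(z)=A_j(\rho^\kappa(t+d))=C_t^*(\rho)+O(\|d\|).\tag{2.11}$$

Since $\|d\|=O(\rho^{K_{j-1}})$, initially $|d_j|\le B\rho^{K_j}$ for some constant $B>0$.

The point passed down in (2.10) is $Z(\rho^\kappa(t+d,r+d_j))$. As long as $|d_j|\le B\rho^{K_j}$, the induction hypothesis therefore shows that the $y_r$ satisfy the hypothesis of Lemma 2.4, with $t+d$ and $d_j$ in place of $t$ and $d$. By (2.7), an update replaces $d_j$ by

$$O(\rho|d_j|+\rho^D/b),$$

where $b$ is the same throughout the call. As $\rho^D/b=O(\rho^{2K+1})$, the bound $|d_j|\le B\rho^{K_j}$ persists when $\rho$ is small. After $D$ updates,

$$d_j=O(\rho^D+\rho^D/b)=O(\rho^D/b)=O(\rho^{2K+1}).$$

In particular $b|d_j|=O(\rho^D)$, so by (2.8) the returned value is $H_{j-1}(z)+O(\rho^D)$. This completes the induction.

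The initial call satisfies the hypothesis vacuously. The last call with a given word $t$ occurs when all the calls above it are in Step 2. At the end of that call, $d_1,\dots,d_j$ are all $O(\rho^{2K+1})$. Now (2.11) gives the estimate for $C'_t=\xi_j(z)+\rho^{\kappa_j}d_j$. □

**Algorithm 2.2** (Local Secant Method)

*Data:* Parameters for Algorithm 2.1, $\rho_0\in(0,1/2]$, and an array-valued polynomial $P_0$ of degree at most $2K$.

*Step 0:* Set $k=0$.

*Step 1:* Form the vector of the entries of $P_k(0)$ at the words $(1,\dots,1)$ of lengths $0,\dots,n-1$. Let $x_k$ be its projection onto $X$.

*Step 2:* For $i=1,\dots,2K+1$, apply Algorithm 2.1 with $\rho=i\rho_k$ and $C=P_k(i\rho_k)$. Let $P_{k+1}$ be the polynomial of degree at most $2K$ that interpolates the outputs at the nodes $i\rho_k$.

*Step 3:* Set $\rho_{k+1}=\rho_k^2$, increase $k$ by one and return to Step 1. □

We call the passage from $x_k$ to $x_{k+1}$ a *cycle*. Every cycle costs $(2K+1)[2(D+1)(D+2)]^s$ evaluations.

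**Theorem 2.1:** Under Assumption 1 there exist parameters, a rational $\rho_0$, a solution $\hat x$ and a nonempty open set of polynomials $P_0$ for which Algorithm 2.2 is well defined and

$$\|x_k-\hat x\|\le2^{-2^k}\quad\text{for all }k\ge0.$$

The same bound holds if the values of $H$ in cycle $k$ have errors of at most $\rho_k^D$.

*Proof:* Use the parameters of Lemma 2.5 and a small rational $\rho_0$. We show by induction that

$$\|P_k(\rho)-C^*(\rho)\|<\rho_k^K\quad\text{for }0\le\rho\le(2K+1)\rho_k.\tag{2.12}$$

For $k=0$, this condition defines an open set of polynomials. The set contains the Taylor polynomial of $C^*$ of degree $2K$.

Suppose (2.12) holds for $k$. By Lemma 2.5, the outputs in Step 2 differ from $C^*$, and hence from its Taylor polynomial, by $O(\rho_k^{2K+1})$. The Lagrange basis polynomials for the nodes $i\rho_k$ are bounded on $[0,(2K+1)\rho_k]$ independently of $\rho_k$. On that interval, therefore, $\|P_{k+1}-C^*\|=O(\rho_k^{2K+1})$, with a constant independent of $k$ and $\rho_0$. If $\rho_0$ is small, this is less than $\rho_k^{2K}=\rho_{k+1}^K$, which proves (2.12).

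Let $\hat x\in X$ be formed from $C^*(0)$ as in Step 1. Then $\|x_k-\hat x\|\le\rho_k^K\le2^{-2^k}$. Moreover, $\hat x$ is the limit as $\rho\searrow0$ of $z=Z(\rho^{\kappa_1},\dots,\rho^{\kappa_n})$, and

$$H_n(z)-H_0=\sum_{j=1}^n\Big[H_j\big(z_{<j},\xi_j(z_{<j})+\rho^{\kappa_j}\big)-H_j\big(z_{<j},\xi_j(z_{<j})\big)\Big].$$

The right side tends to zero by uniform continuity on bounded sets. Hence $\hat x$ minimizes $H_n$, and by Lemma 2.1 it solves (2.1). □

Our last building block is the local method of [1]. It is available when $\ell=0$, the data are $C^1$ on $\mathbb R^n$, and evaluations return gradients.

**Algorithm 2.3** (Secant Method of Polak and Mayne)

*Data:* A point $x$, a multiplier $y$, and a matrix $B$.

*Step 1:* Form the quadratic program with objective $\langle\nabla f(x),v\rangle+\frac12\langle v,Bv\rangle$ and with all constraints linearized at $x$. Take its Kuhn-Tucker pair $(v,y')$ nearest to $(0,y)$, and replace $(x,y)$ by $(x+v,y')$.

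*Step 2:* Replace one column of $B$, in cyclic order, by the forward difference quotient of the gradient of the Lagrangian at the new pair. The increment is the length of the primal-dual step just taken; if this is zero, leave $B$ unchanged. Return to Step 1. □

An iteration costs two evaluations. We quote the local convergence result of [1, Section 2 and Theorem 2.1], which rests on Robinson's perturbation analysis [2].

**Theorem 2.2:** Under Assumption 2, let $\hat x$ be a solution, $\hat y$ its multiplier and $\hat B$ the Hessian of the Lagrangian there. For data close enough to $(\hat x,\hat y,\hat B)$, the iterates of Algorithm 2.3 satisfy $\|(x_i,y_i)-(\hat x,\hat y)\|\le C\delta^{\tau_n^i}$ for some $C>0$ and $\delta\in(0,1)$. □

For Algorithm 2.3, a *cycle* will mean $n+1$ iterations, and its output is the projection of the current point onto $X$. Since $\tau_n^{n+1}=\tau_n^n+1>2$, the error in Theorem 2.2 after $k$ cycles is at most $C\delta^{2^k}$.

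## 3. The Stabilized Algorithm

The parameters and starting data in Theorem 2.1 are unknown, but they form a finite list of rational numbers. We can therefore try the candidates in turn, provided that we have inexpensive tests which reject every wrong candidate and spare at least one right one.

A *trial* consists of positive integers $c$ and $L$, together with rational data for Algorithm 2.2 having this $c$. When Algorithm 2.3 is available, we also admit trials consisting of $c$, $L$ and rational data for that algorithm. Fix an enumeration of the countably many trials. Let $X_N$ and $\Omega_N$ be the uniform grids of mesh $1/N$ in $X$ and $\Omega$.

**Algorithm 3.1** (Stabilized Secant Method)

*Step 0:* Take the next trial, define $H$ by (2.2) with its $c$, and set $k=0$. Let $x_0\in X$ be its initial point.

*Step 1:* Perform one cycle of the local method to obtain $x_{k+1}$. Go to Step 0 if an operation is undefined or if

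$$\|x_{k+1}-x_k\|>L\,2^{-2^k/L}.\tag{3.1}$$

Otherwise increase $k$ by one.

*Step 2:* If $k=N^{s+1}$ for an integer $N$, test the inequalities

$$\max_{\omega\in\Omega_N}g(x_k,\omega)\le LN^{-1/L},\tag{3.2}$$

$$\max_{\omega\in\Omega_N}H(x_k,\omega)-\min_{x\in X_N}\max_{\omega\in\Omega_N}H(x,\omega)\le LN^{-1/L},\tag{3.3}$$

and go to Step 0 if either fails.

*Step 3:* Go to Step 1. □

We write $R_k\triangleq\sum_{i\ge k}L\,2^{-2^i/L}$. For fixed $L$, $R_k=O(2^{-2^k/L})$ as $k\to\infty$.

**Lemma 3.1:** Under either assumption, if a trial is never abandoned, then its points converge to a solution $\hat x$, and $\|x_k-\hat x\|\le R_k$.

*Proof:* Since (3.1) never occurs, the sequence is Cauchy, and its limit $\hat x\in X$ satisfies the stated bound. The inequalities (3.2) and (3.3) hold for every $N$. Letting $N\to\infty$ and using uniform continuity, we obtain $\psi(\hat x)=0$ and

$$f(\hat x)\le\min_X\,(f+c\psi^{1/c})\le f^*.$$

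Thus $\hat x$ is a solution, whatever the value of $c$. □

**Lemma 3.2:** Under either assumption, there is a trial which, once started, is never abandoned.

*Proof:* Take $c$ as in Lemma 2.1. By Theorem 2.1 or Theorem 2.2, there are rational data for which the local method is well defined and $\|x_k-\hat x\|\le C\delta^{2^k}$, with $\hat x$ a solution and $\delta<1$. These points do not depend on $L$. For large $L$, (3.1) therefore never occurs.

When $k=N^{s+1}$ we have $\|x_k-\hat x\|=O(1/N)$. The functions $g$ and $H$ are Hölder continuous on $[0,1]^s$ with some exponent $\theta>0$. Also, $\psi(\hat x)=0$ and $\hat x$ minimizes $\max_\Omega H(\cdot,\omega)$ on $X$. Hence the left sides of (3.2) and (3.3) are at most $C'N^{-\theta}$ for all $N$. Both tests are always passed if $L\ge\max\{C',1/\theta\}$. □

**Theorem 3.1:** Let Assumption 1 or Assumption 2 hold, and let $x^{(i)}$ be the current point of Algorithm 3.1 after $i$ evaluations in all. Then there exist a global solution $\hat x$ of (2.1) and a number $\tau>1$, depending on the problem, such that

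$$\|x^{(i)}-\hat x\|\le2^{-\tau^i}\quad\text{for all sufficiently large }i.\tag{3.4}$$

Under Assumption 1, only function values are needed.

*Proof:* By Lemma 3.2, the enumeration contains a first trial that is never abandoned. The algorithm reaches it after a finite number $i_0$ of evaluations. By Lemma 3.1 it converges to a solution $\hat x$.

Each of its cycles costs a fixed number of evaluations. The tests with index $N$ cost at most $2(N+1)^s$ evaluations, so all tests through cycle $k$ cost at most

$$\sum_{N^{s+1}\le k}2(N+1)^s=O(k).$$

Thus, for some constant $\Lambda$, the current index $k$ after $i$ evaluations satisfies $i\le i_0+\Lambda(k+1)$. The error is at most $R_k=O(2^{-2^k/L})$. For any $\tau\in(1,2^{1/\Lambda})$, this is below $2^{-\tau^i}$ when $i$ is large. □

On a nondegenerate problem, the surviving trial may be slower than the method of [1]. When Algorithm 2.3 is available, this loss can be avoided by running it alongside. A *run* consists of rational data for Algorithm 2.3 and a positive integer $L'$. Fix a list in which every run occurs infinitely often, and begin with the first.

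**Algorithm 3.2** (Combined Method)

Iteration $i$ consists of the following steps.

*Step 1:* Advance Algorithm 3.1 by one evaluation. Let $R^{(i)}$ be the radius $R_k$ belonging to its current point $x^{(i)}$.

*Step 2:* Perform the next iteration of the current run, say the $q$th, obtaining $(x'_q,y'_q)$. Keep the run if the iteration is defined and

$$\|(x'_q,y'_q)-(x'_{q-1},y'_{q-1})\|\le L'2^{-\tau_n^q/L'},\qquad \|x'_q-x^{(i)}\|\le R^{(i)}+L'/q.\tag{3.5}$$

Otherwise pass to the next run.

*Step 3:* Output the coordinatewise projection $\bar x_i$ of the current point of the run onto the cube $\{x\mid\|x-x^{(i)}\|\le R^{(i)}\}$. □

**Theorem 3.2:** Suppose that Algorithm 2.3 is available. Under either assumption, the outputs $\bar x_i$ satisfy (3.4) for some $\tau>1$, at a cost of at most three evaluations per iteration. Under Assumption 2, moreover, $\|\bar x_i-\hat x\|\le C\delta^{\tau_n^i}$ for some $C>0$ and $\delta\in(0,1)$.

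*Proof:* Once Algorithm 3.1 is in its final trial, the cube in Step 3 contains $\hat x$. From then on,

$$\|\bar x_i-\hat x\|\le\min\{2R^{(i)},\|x'-\hat x\|\},\tag{3.6}$$

where $x'$ is the current point of the run. The first assertion follows from the bound on $R^{(i)}$ in the proof of Theorem 3.1.

Under Assumption 2, Theorem 2.2 provides rational data from which Algorithm 2.3 converges to $(\hat x,\hat y)$ with root rate $\tau_n$. With $L'$ large, this run always satisfies (3.5) if it is started during the final trial. It occurs infinitely often in the list, so some run is eventually kept forever.

By the first inequality in (3.5), that run converges with error $O(2^{-\tau_n^q/L'})$. By the second, its primal limit is $\hat x$. Since $i-q$ is constant during this run, (3.6) completes the proof. □

## Conclusion

For feasible problems on a box with continuous subanalytic data, global convergence with an order greater than one requires none of the smoothness and nondegeneracy hypotheses of [1], and the constraints may form a continuum. The reason is that the accuracy needed to start the nested secant iteration is fixed by the problem, whereas the accuracy that it delivers can be raised at will by taking more samples.

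The result is asymptotic and concerns the number of evaluations. In the degenerate case the order that we prove can be very close to one, because the cost of a cycle is exponential in $n+\ell$ and depends on the singularities. We give no bound on the number of abandoned trials and make no claim of practical efficiency. It remains open whether the enumeration can be replaced by a descent method, at least for convex problems, and what the best attainable order is for a given type of singularity.

## References

[1] E. Polak and D.Q. Mayne, "A robust secant method for optimization problems with inequality constraints," Memorandum UCB/ERL M79/2, University of California, Berkeley, 1978.

[2] S.M. Robinson, "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms," Mathematical Programming, vol. 7 (1974), pp. 1-16.

[3] S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," Comput. Optim. Appl., vol. 11 (1998), pp. 253-275.

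[4] D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," Mathematical Programming, vol. 125 (2010), pp. 47-73.

[5] Y. Wu, Y. Wang and Y. Hu, "On primal superlinear convergence of stabilized sequential quadratic programming," arXiv:2611.36313, 2026.

[6] C.-P. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470, 2026.

[7] K. Welzel, Y. Liu, R.A. Hauser and C. Cartis, "Local convergence of adaptively regularized tensor methods," arXiv:2510.25643, 2025.

[8] A. Leykin, J. Verschelde and A. Zhao, "Newton's method with deflation for isolated singularities of polynomial systems," Theoret. Comput. Sci., vol. 359 (2006), pp. 111-122.

[9] R. Hettich and K.O. Kortanek, "Semi-infinite programming: theory, methods, and applications," SIAM Review, vol. 35 (1993), pp. 380-429.

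[10] E. Polak, D.Q. Mayne and J.E. Higgins, "On the extension of Newton's method to semi-infinite minimax problems," SIAM J. Control and Optimization, vol. 30 (1992), pp. 367-389.

[11] R. Mifflin and C. Sagastizábal, "A VU-algorithm for convex minimization," Mathematical Programming, vol. 104 (2005), pp. 583-608.

[12] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," Math. Oper. Res., vol. 49 (2024).

[13] B. Gebken and M. Ulbrich, "Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models," arXiv:2603.23236, 2026.

[14] J.-P. Dedieu, "Penalty functions in subanalytic optimization," Optimization, vol. 26 (1992), pp. 27-32.

[15] A.P. Morgan, A.J. Sommese and C.W. Wampler, "A power series method for computing singular solutions to nonlinear analytic systems," Numerische Mathematik, vol. 63 (1992), pp. 391-409.

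[16] E.M. Gold, "Language identification in the limit," Information and Control, vol. 10 (1967), pp. 447-474.

[17] A. Parusiński, "Subanalytic functions," Trans. Amer. Math. Soc., vol. 344 (1994), pp. 583-595.

[18] J. Denef and L. van den Dries, "p-adic and real subanalytic sets," Annals of Mathematics, vol. 128 (1988), pp. 79-138.

[19] L. van den Dries, A. Macintyre and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," Annals of Mathematics, vol. 140 (1994), pp. 183-205.

[20] E. Bierstone and P.D. Milman, "Semianalytic and subanalytic sets," Publ. Math. IHÉS, vol. 67 (1988), pp. 5-42.
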